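\documentclass[onecolumn]{article}
\usepackage{amsmath,amssymb,dsfont,enumerate,fullpage,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{{\it Proof :~}}{\hfill$\blacksquare$\\}
\DeclareMathOperator{\diag}{diag}
\def\I{\mathcal{I}}
\def\K{\mathcal{K}}
\def\A{\mathcal{A}}
\def\bH{\mathbf{H}}

\begin{document}

\title{A converse $L_p/\ell_p$ small-gain theorem for linear impulsive systems with constant flow and jump delays under minimum dwell-time, with applications to positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A necessary and sufficient condition for robust delay-independent stability is obtained for linear impulsive systems with one constant delay in the flow and one in the jumps. The impulses obey a minimum dwell-time constraint, and the system without its delayed terms is assumed to be uniformly exponentially stable. Robustness refers to small time-varying perturbations of the delayed terms; for positive systems, constant perturbations give the same notion. It is shown that this form of stability holds if and only if a scaled small-gain inequality holds in $L_p/\ell_p$ for some $p\in[1,\infty)$, the scalings being two shift-invariant norms, one for each delay. The admissible exponents form an interval, which consists exactly of those $p$ for which the $L_p/\ell_p$-gain is bounded independently of the delays. The exponent cannot be fixed in advance: already for positive systems of order four, the interval can be arbitrarily short and located near any prescribed exponent. Systems sharing their impulse times and delays tolerate weak interconnections if and only if their intervals have a common point. In particular, two positive systems with arbitrarily large delay-independent gain margins can be destabilized by an arbitrarily weak coupling. The equivalence between scalings and delay-independent gains is also proved under range dwell-time constraints that allow more than one dwell-time value.
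\end{abstract}

\section{Introduction}

Interval observers \cite{Gouze:00} are designed so that the observation errors obey a positive system. This is particularly convenient in the presence of delays. A time-invariant linear positive system is stable for all constant delays as soon as it is stable for the zero delay \cite{Haddad:04}, and this fact is recovered without loss from small-gain arguments with diagonal scalings \cite{Briat:IO}. Whether the argument is carried out in $L_1$, $L_2$ or $L_\infty$ is a matter of convenience.

Briat \cite{Briat:Imp} extended the input/output approach to positive impulsive systems with two constant delays: a delay $h_c$ in the flow, measured in units of time, and a delay $h_d$ in the jumps, measured in number of impulses. The resulting linear programs express a scaled small-gain inequality in $L_1/\ell_1$ and are used to design interval observers. They reduce to conditions on the zero-delay system when the impulse pattern is $h_c$-periodic. For general patterns, the scalings have to be constant and the conditions are only sufficient. This leaves open what the exact condition is, and whether it can be reached by a small-gain argument at all.

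Exact results are available in neighboring settings. Delay-independent stability of time-invariant systems is characterized in \cite{Chen:95,Bliman:02}, and switched difference equations are treated in \cite{Chitour:16} by means of a generalized joint spectral radius. Scalings are lossless when the uncertainty ranges over all structured time-varying contractions of a given signal space \cite{Khammash:91,Shamma:94,Ball:14}. For hybrid systems, later work includes the $L_\infty/\ell_\infty$ analysis of \cite{Briat:Linf}, sufficient Razumikhin-type conditions \cite{Zhang:26}, and converse Lyapunov theorems for impulsive systems on a Banach space \cite{BFP:26}. These results do not answer the above question. Constant delays form only a two-parameter family of operators and, being isometries of every $L_p$ or $\ell_p$, they do not designate any signal space.

The objective of this paper is to show that the signal space is designated by the system. Under a minimum dwell-time constraint, and for an exponentially stable delay-free part, robust delay-independent stability is equivalent to a scaled small-gain inequality in $L_p/\ell_p$ for \emph{some} $p$ (Theorem \ref{th:main}). Hence the method of \cite{Briat:Imp} becomes lossless after two changes: the exponent is left free, and the diagonal weights are replaced by shift-invariant norms. In particular, the mere boundedness of the solutions for each value of the delays, if it is robust, forces a gain bound that is uniform in the delays.

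The first part of the paper concerns a fixed exponent. It is proved that a delay-independent $L_p/\ell_p$-gain exists if and only if suitable scalings exist. A single contracted norm on both channels is provided by the classical construction of \cite{Rota:60}. The point here is that the norm can be split into a flow part and a jump part. This rests on the fact that aperiodic impulses can imitate an arbitrary wiring of many copies of the system. The combinatorial step is modeled on the nesting arguments of ergodic theory \cite{ORW:82}.

The second part produces the exponent. By passing through the two delays in turn, a scattered signal can be packed into consecutive impulses and then spread out again in any other pattern. This gives a supermultiplicative inequality for the gains between sets of given sizes, from which $p$ is extracted. Exponents arise from multiplicativity in a similar way in \cite{Boyd:69,Aubrun:08}, and the last step is the restricted-type interpolation of \cite{Stein:59}.

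The third part deals with positive systems and interconnections. Examples show that no fixed exponent suffices, so that the restriction to $p=1$ is a source of conservatism that no choice of scalings can remove. Stability conditions depending on $p$ are known for quasilinear hyperbolic systems, where they are related to time-varying delays \cite{Coron:15}. Here the delays are constant, and the dependence on $p$ disappears as soon as one of the two is removed.\\

\noindent\textbf{Notations.} The Euclidean norm is denoted by $|\cdot|$ and the vector of ones by $\mathds{1}$. A \emph{signal} is a pair $z=(z_c,z_d)$ with $z_c:\mathbb{R}\to\mathbb{R}^n$ and $z_d:\mathbb{Z}\to\mathbb{R}^n$, called its continuous and discrete channels. The space $X_p:=L_p\times\ell_p$ has the norm $\|z\|_p^p=\|z_c\|_{L_p}^p+\|z_d\|_{\ell_p}^p$, with the usual convention for $p=\infty$. We set $\langle g,z\rangle:=\int g_c^Tz_c+\sum g_d^Tz_d$ and $1/p+1/p'=1$. A \emph{shift} is an operator $S_{h,m}z:=(z_c(\cdot-h),z_d(\cdot-m))$ with $h\in\mathbb{R}$ and $m\in\mathbb{Z}$. A \emph{multiplier} $\Delta=(\Delta_c,\Delta_d)$ is a pair of bounded measurable matrix-valued functions acting pointwise on signals, and $\|\Delta\|$ is the supremum of their spectral norms. The letter $C$ denotes constants that may change from line to line.\\

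\noindent\textbf{Outline.} Section \ref{sec:prel} introduces the system and its cascades. Performance and scalings are studied in Section \ref{sec:perf}, and stability in Section \ref{sec:stab}. Positive systems, interconnections and examples are the subject of Section \ref{sec:pos}.

\section{Preliminaries}\label{sec:prel}

\subsection{The system}

We consider the system
\begin{equation}\label{eq:syst}
\begin{array}{rcl}
\dot x(t)&=&A(\tau)x(t)+(G_c(\tau)+\Delta_c(t))x(t-h_c)+f_c(t),\quad \tau=t-t_k,\ t\in(t_k,t_{k+1}],\\
x(t_k^+)&=&Jx(t_k)+(G_d+\Delta_d(k))x(t_{k-h_d})+f_d(k),
\end{array}
\end{equation}
where $x(t)\in\mathbb{R}^n$ is left-continuous, $h_c>0$ and $h_d\in\mathbb{Z}_{\ge0}$ are the delays, $f$ is the input and the multiplier $\Delta$ is a perturbation. A sequence $\sigma=(t_k)_{k\in\mathbb{Z}}$ is \emph{admissible} if $t_{k+1}-t_k\ge\bar T$ for all $k$. As in \cite{Briat:Imp}, the functions $A$ and $G_c$ are continuous, and constant for $\tau\ge\bar T$. After a rescaling of time, we take $\bar T=1$. The following assumption is in force throughout the paper.

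\begin{assumption}\label{as:nom}
There are $M,\lambda>0$ such that, for all admissible sequences, the solutions of $\dot x=A(\tau)x$, $x(t_k^+)=Jx(t_k)$ satisfy $|x(t)|\le Me^{-\lambda(t-s)}|x(s^+)|$ for all $t>s$.
\end{assumption}

A \emph{free solution} of \eqref{eq:syst} has $f=0$ and starts from a value $x(t_0^+)$ and a bounded measurable history on $(-\infty,t_0]$. The \emph{response} to a compactly supported input $f$ is the signal $z=(x(\cdot),(x(t_k))_k)$ formed from the solution that vanishes in the distant past.

\begin{definition}\label{def:rob}
The system \eqref{eq:syst} is \emph{robustly delay-independently stable} if there is $\eta>0$ such that every free solution is bounded, for all delays, all admissible sequences and all $\|\Delta\|\le\eta$.
\end{definition}

No uniformity of the bounds is required in this definition.

\subsection{Cascades and admissible exponents}

Let $R_\sigma$ be the map $f\mapsto z$ of the delay-free system $\dot x=A(\tau)x+f_c$, $x(t_k^+)=Jx(t_k)+f_d(k)$. Let $\Gamma_\sigma$ be the multiplier $(G_c(\tau),G_d)$ and let $H_\sigma:=R_\sigma\Gamma_\sigma$. This is the operator seen by the two delays.

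A \emph{cell} is an interval of length one in the continuous channel or a single index in the discrete channel. The \emph{grid cells} are the intervals $(i,i+1]$, $i\in\mathbb{Z}$, and the indices. Let $\|z\|_{p,*}\ge\|z\|_p$ be the $\ell_p$-norm of the family of the suprema of $|z|$ over the grid cells. The kernel of $R_\sigma$ is bounded by $Me^{-\lambda(t-s)}$ and a unit interval contains at most two impulse times. Young's inequality therefore gives
\begin{equation}\label{eq:smooth}
\|R_\sigma f\|_{p,*}+\|R_\sigma^*f\|_{p,*}\le C\|f\|_p
\end{equation}
uniformly in $\sigma$ and $p\in[1,\infty]$. The same estimate follows for $H_\sigma$. For a shift $S=S_{h,m}$, we also have
\begin{equation}\label{eq:conj}
SR_\sigma S^{-1}=R_{\sigma'},\qquad S\Gamma_\sigma S^{-1}=\Gamma_{\sigma'},\qquad \sigma':=(t_{k-m}+h)_k,
\end{equation}
and $\sigma'$ is admissible. With $D:=S_{h_c,h_d}$, the response of \eqref{eq:syst} is the locally finite sum
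\begin{equation}\label{eq:series}
z=\sum_{i\ge0}\big(R_\sigma(\Gamma_\sigma+\Delta)D\big)^iR_\sigma f.
\end{equation}

\begin{definition}
The cascade gains, their growth rate and the set of admissible exponents are
$$\gamma_N(p):=\sup_{\sigma^1,\ldots,\sigma^N}\|H_{\sigma^N}\cdots H_{\sigma^1}\|_{X_p\to X_p},\qquad \rho_p:=\inf_{N\ge1}\gamma_N(p)^{1/N},\qquad \I:=\{p\in[1,\infty):\rho_p<1\},$$
where the admissible sequences $\sigma^j$ are chosen independently of each other and $\gamma_0(p):=1$.
\end{definition}

By submultiplicativity, $\rho_p=\lim_N\gamma_N(p)^{1/N}$ is the joint spectral radius \cite{Rota:60} of the operators $H_\sigma$ on $X_p$. By the Riesz--Thorin theorem, it is a log-convex function of $1/p$. Hence $\I$ is an interval, possibly empty. Note also that \eqref{eq:conj} implies $\|(H_\sigma D)^N\|_{X_p\to X_p}\le\gamma_N(p)$ for all delays.

\subsection{Gluing impulse sequences}

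The following result places long pieces of given sequences in prescribed \emph{time slots} and \emph{index slots} of a single sequence.

\begin{lemma}\label{lem:glue}
Let $\varphi$ be a strictly increasing map from a subset of $\{1,\ldots,L\}$ to $\{1,\ldots,L\}$. To each $s$ in its domain, attach an admissible sequence $\sigma^s=(t_k^s)_k$ and a multiplier $\Delta^s$. For each $\nu\ge1$, there are spacings $\Lambda_c,\Lambda_d\ge2\nu+1$, an admissible sequence $\sigma$ and a multiplier $\Delta$ with $\|\Delta\|\le\max_s\|\Delta^s\|$ such that, with $S_s:=S_{s\Lambda_c,\varphi(s)\Lambda_d}$,
$$S_s^{-1}R_\sigma S_s\to R_{\sigma^s},\qquad S_s^{-1}\Gamma_\sigma S_s\to\Gamma_{\sigma^s},\qquad S_s^{-1}\Delta S_s\to\Delta^s$$
strongly in $X_p$, $p<\infty$, as $\nu\to\infty$. The same spacings can be used for finitely many sets of data.
\end{lemma}
\begin{proof}
Take $\Lambda_d=2\nu+1$ and any $\Lambda_c\ge L\Lambda_d+2\max_{s,|k|\le\nu}|t_k^s|$. Set $t_{\varphi(s)\Lambda_d+k}:=s\Lambda_c+t_k^s$ for $|k|\le\nu$. Two consecutive pieces are separated by at least one and at most $L\Lambda_d$ index steps, and by at least $L\Lambda_d$ units of time. The missing impulses can therefore be inserted admissibly. Copy $\Delta^s$ on the corresponding piece and set $\Delta=0$ elsewhere.

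For a compactly supported $f$ and large $\nu$, the signals $S_s^{-1}R_\sigma S_sf$ and $R_{\sigma^s}f$ coincide up to the time $t_\nu^s$ and the index $\nu$. Their tails tend to zero by Assumption \ref{as:nom}. The multipliers coincide on any given bounded set for large $\nu$. We conclude by density and uniform boundedness.
\end{proof}

Since the spacings diverge, fixed functions shifted to distinct slots of a channel are asymptotically disjoint, in the sense that the $p$-th powers of their norms add up in the limit. A first consequence is that every cascade is a limit of systems with constant delays.

\begin{lemma}\label{lem:embed}
Let $f\in X_p$, $p<\infty$, have compact support. Let $z_1=R_{\sigma^1}f$ and $z_j=R_{\sigma^j}(\Gamma_{\sigma^j}+\Delta^j)z_{j-1}$ for $2\le j\le N$. Apply Lemma \ref{lem:glue} with $\Delta^1=0$ and with $\varphi$ the identity of $\{1,\ldots,N\}$, and take $(h_c,h_d)=(\Lambda_c,\Lambda_d)$. Then the response $z$ of \eqref{eq:syst} to $Df$ satisfies $D^{-j}z\to z_j$ in $X_p$ on bounded sets, for every $1\le j\le N$.
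\end{lemma}
\begin{proof}
By Lemma \ref{lem:glue} and induction, the term $i=j-1$ of \eqref{eq:series} equals $D^jz_j+o(1)$ in $X_p$ for $j\le N$. By causality, this term vanishes before the time $j\Lambda_c-\ell$ and the index $j\Lambda_d-\ell$ for large $\nu$, where $\ell$ does not depend on $\nu$. The input of the term $i=N$ thus starts after the last impulse of the $N$-th piece when $\nu$ is large. All the terms with $i\ge N$ vanish up to this impulse, and the result follows.
\end{proof}

\section{Performance analysis and lossless scalings}\label{sec:perf}

In this section, $p\in[1,\infty)$ is fixed. We first show that networks of copies of the system have no larger gains than cascades. The scalings are then obtained by duality.

\subsection{Networks}

An impulse sequence matches times with indices in an increasing way, whereas a network may match its wires in any order. The following result reconciles the two. Permutations of $\{1,\ldots,q\}$ act on words letter by letter.

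\begin{lemma}\label{lem:word}
For all $q\ge1$ and $\delta>0$, there is a word $\omega\in\{1,\ldots,q\}^L$ in which all letters occur equally often and which has the following property. For each permutation $\pi$, there is a strictly increasing map $\varphi$, defined on at least $(1-\delta)L$ positions, such that $\omega_{\varphi(s)}=\pi(\omega_s)$.
\end{lemma}
\begin{proof}
The word $12\cdots q$ has the property with $\delta=1$. Assume that $\omega$ has it with some $\delta\le1$, and take an integer $m\ge2/\delta$. Concatenate, over all permutations $\chi$, the blocks $(\chi\omega)(\chi^2\omega)\cdots(\chi^m\omega)$. Let $\pi$ be given. In the block $\chi=\pi$, map each subword onto the next one. This leaves out a fraction $1/m\le\delta/2$ of the block. In the other blocks, map each subword $\chi^i\omega$ into itself, using the map associated with $\omega$ and $\chi^{-i}\pi\chi^i$. The new word has the property with $\delta(1-1/(2\,q!))$, and it remains to iterate.
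\end{proof}

We equip $X_p^q$ with the $\ell_p$-sum of the norms. A \emph{wiring} is an operator on $X_p^q$ that permutes the $q$ continuous components, independently permutes the $q$ discrete components, and then sets some of the $2q$ components to zero.

\begin{proposition}\label{prop:net}
Let $\bH=\diag(H_{\sigma^1},\ldots,H_{\sigma^q})$ and let $\Pi$ be a wiring. Then $\|(\Pi\bH)^N\|\le\gamma_N(p)$ for all $N$.
\end{proposition}
\begin{proof}
Take $N+1$ copies of the network and, instead of setting a component to zero, send it to the same position in the next copy, cyclically. A signal that leaves the first copy cannot return to it within $N$ steps. We may thus assume that $\Pi$ sets no component to zero.

Write $(\Pi\bH)^N=\Pi^N\bH_N\cdots\bH_1$ with $\bH_j=\Pi^{1-j}\bH\Pi^{j-1}$. There is a permutation $\pi_j$ such that $\bH_j$ applies one of the operators $H_{\sigma^a}$ to each pair $(w_c^\alpha,w_d^{\pi_j(\alpha)})$, $1\le\alpha\le q$. Let $\omega$ be given by Lemma \ref{lem:word}, and let $\varphi_j$ be associated with $\pi_j$. Apply Lemma \ref{lem:glue} to $\varphi_j$, attaching to $s$ the sequence that $\bH_j$ uses for $\alpha=\omega_s$. Call the result $\tilde\sigma^j$, the spacings being common to all $j$. Define
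$$Ew:=\Big(\sum_{s=1}^Lw_c^{\omega_s}(\cdot-s\Lambda_c),\ \sum_{s=1}^Lw_d^{\omega_s}(\cdot-s\Lambda_d)\Big),$$
so that $\|Ew\|_p^p\to(L/q)\|w\|^p$ as $\nu\to\infty$. On the contents of the time slot $s$ and of the index slot $\varphi_j(s)$, the operator $H_{\tilde\sigma^j}$ acts asymptotically as $\bH_j$. At most $\delta L$ slots of each channel are unmatched. Hence
$$\limsup_{\nu\to\infty}\|H_{\tilde\sigma^j}Ew-E\bH_jw\|_p\le C(\delta L)^{1/p}\|w\|$$
for every $w$, with $C$ independent of $\delta$ and $L$. Using this estimate $N$ times gives
$$(L/q)^{1/p}\|\bH_N\cdots\bH_1w\|\le\gamma_N(p)(L/q)^{1/p}\|w\|+C_N(\delta L)^{1/p}\|w\|,$$
with $C_N$ independent of $\delta$ and $L$. Divide by $L^{1/p}$ and let $\delta\to0$.
\end{proof}

\subsection{Minimum dwell-time performance condition}

\begin{theorem}[Lossless scalings]\label{th:perf}
Let Assumption \ref{as:nom} hold and let $p\in[1,\infty)$. Under the minimum dwell-time constraint, the following statements are equivalent:
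\begin{enumerate}[(a)]
\item We have $p\in\I$, that is, $\gamma_N(p)<1$ for some $N$.
\item There are $r<1$ and shift-invariant norms $\|\cdot\|_c$ and $\|\cdot\|_d$, equivalent to the $L_p$-norm and to the $\ell_p$-norm respectively, such that
\begin{equation}\label{eq:sg}
\|z_c\|_c^p+\|z_d\|_d^p\le r^p\big(\|w_c\|_c^p+\|w_d\|_d^p\big)
\end{equation}
whenever $z=H_\sigma w$ with $w\in X_p$ and $\sigma$ admissible.
\item There is $\gamma$ such that the response of \eqref{eq:syst} with $\Delta=0$ satisfies $\|z\|_p\le\gamma\|f\|_p$ for all delays, all admissible sequences and all compactly supported $f\in X_p$.
\end{enumerate}
Moreover, $\rho_p$ is the infimum of the numbers $r>0$ for which such norms exist.
\end{theorem}
\begin{proof}
The inequality \eqref{eq:sg} gives $\gamma_N(p)\le Cr^N$, so that $\rho_p\le r$ and (b) implies (a). By \eqref{eq:series}, (a) implies (c).

Assume (c). Lemma \ref{lem:embed} with $f=\Gamma_{\sigma^1}w$ and a density argument give
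$$\sum_{j=1}^N\|H_{\sigma^j}\cdots H_{\sigma^1}w\|_p^p\le C\|w\|_p^p,$$
with $C\ge1$ independent of $N$ and of the sequences. We conclude as in Datko's theorem \cite{Datko:72}. We have $\gamma_i(p)^p\le C$ for all $i$, so the last term of the sum is at most $C$ times each of the terms. Hence $\gamma_N(p)^p\le C^2/N$, which proves (a).

It remains to construct the norms for a given $r>\rho_p$. Let $b:=\max\{1,r^{-1}\gamma_1(p)\sum_{N\ge0}r^{-N}\gamma_N(p)\}$. Consider the functions $V$ on the disjoint union of $L_p$ and $\ell_p$ such that
\begin{equation}\label{eq:box}
\|u\|^p\le V(u)\le b^p\|u\|^p.
\end{equation}
They form a convex set which is compact for pointwise convergence. We claim that one of them satisfies
\begin{equation}\label{eq:V}
V(z_c)+V(z_d)\le V(w_c)+V(w_d)\quad\textnormal{whenever }z=r^{-1}H_\sigma w.
\end{equation}

If not, finitely many of these constraints are already infeasible. By the minimax theorem, some convex combination of them is strictly violated by every $V$ satisfying \eqref{eq:box}. The weights can be taken rational and then, after repeating constraints, all equal. We obtain $w\in X_p^q$ and $z=r^{-1}\bH w$ such that
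$$\sum_{a=1}^q\big(V(z_c^a)+V(z_d^a)\big)>\sum_{a=1}^q\big(V(w_c^a)+V(w_d^a)\big)$$
for all such $V$. In each channel, pair as many components of $z$ as possible with equal components of $w$. Let $z^\circ$ and $w^\circ$ consist of the unpaired components, the other ones being set to zero. Within a channel, no unpaired output equals an unpaired input. We may thus choose $V=b^p\|\cdot\|^p$ at the unpaired inputs and $V=\|\cdot\|^p$ elsewhere. The paired terms cancel, which leaves $\|z^\circ\|>b\|w^\circ\|$. On the other hand, the pairing defines a wiring $\Pi$ such that $w=r^{-1}\Pi\bH w+w^\circ$. Proposition \ref{prop:net} gives $\|w\|\le\sum_Nr^{-N}\gamma_N(p)\|w^\circ\|$, whence $\|z^\circ\|\le\|z\|\le b\|w^\circ\|$. This contradiction proves the claim.

By \eqref{eq:conj}, the compact convex set of solutions of \eqref{eq:box}--\eqref{eq:V} is invariant under the maps $V\mapsto|a|^{-p}V(aS\,\cdot)$, where $a\ne0$ and $S$ is a shift. These maps are continuous and affine, and they commute. The Markov--Kakutani theorem provides a solution $V$ that is shift-invariant and satisfies $V(au)=|a|^pV(u)$.

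Finally, replace $V$ in each channel by its convex envelope $\check V(u)$, the infimum of $\sum_ia_iV(u_i)$ over the finite convex combinations $u=\sum_ia_iu_i$. This preserves \eqref{eq:box} and the invariances. It also preserves \eqref{eq:V}. Indeed, given $w_c=\sum_ia_iw_c^i$ and $w_d=\sum_ja_j'w_d^j$, it suffices to apply \eqref{eq:V} to each pair $(w_c^i,w_d^j)$ and to average with the weights $a_ia_j'$. The restrictions of $\check V^{1/p}$ to the two channels are absolutely homogeneous and have convex unit balls. They are the required norms.
\end{proof}

The linear programs with constant scalings in \cite{Briat:Imp} look for an inequality of the type \eqref{eq:sg} with $p=1$ and with the weighted norms $\sum_i\mu_{c,i}\|u_i\|_{L_1}$ and $\sum_i\mu_{d,i}\|u_i\|_{\ell_1}$.

\subsection{Range dwell-time performance condition}

\begin{corollary}[Range dwell-time]\label{cor:range}
Theorem \ref{th:perf} remains true if admissibility is everywhere understood as $1\le t_{k+1}-t_k\le T_{\max}$, where $1<T_{\max}<\infty$.
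\end{corollary}
\begin{proof}
Fix $T\in(1,T_{\max})$ and $\varepsilon>0$ such that $1<(1-\varepsilon)T$ and $T/(1-\varepsilon)<T_{\max}$. Lemma \ref{lem:glue} holds with $\Lambda_c=T\Lambda_d$ and $\Lambda_d$ large compared with $\nu$, provided that all the ratios $(s'-s)/(\varphi(s')-\varphi(s))$ lie in $[1-\varepsilon,1/(1-\varepsilon)]$. This is the case in Lemma \ref{lem:embed}.

In Proposition \ref{prop:net}, discard every $s$ such that $s$ or $\varphi_j(s)$ belongs to an interval of slots in which the unmatched ones have a density larger than $\varepsilon$. By the Hardy--Littlewood maximal inequality, this discards at most $C\delta L/\varepsilon$ slots, which is harmless as $\delta\to0$. For the remaining $s<s'$, the intervals $[s,s')$ and $[\varphi_j(s),\varphi_j(s'))$ contain the same number of initially matched slots. This number is at least $1-\varepsilon$ times the length of each, so the ratios lie in the required range.
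\end{proof}

\section{Stability analysis}\label{sec:stab}

We return to the minimum dwell-time constraint. In the first two subsections, the system is assumed to be robustly delay-independently stable, with the margin $\eta$. Constants may depend on the system and on $\eta$, but not on the delays.

\subsection{Chains}

We begin with a uniform bound on the response to a single impulse.

\begin{lemma}\label{lem:point}
Let $\|\Delta\|\le\eta/2$. For all delays and all admissible sequences, the free solution with zero history and $x(t_0^+)=b$ satisfies $|x(t_k)|\le2|b|/\eta$ for all $k\ge1$.
\end{lemma}
\begin{proof}
Assume that $|b|=1$ and that $x(t_k)=\kappa e$ with $|e|=1$ and $\kappa>2/\eta$. Let $P=k+h_d$, and repeat periodically the impulses and the perturbation of $(t_0,t_P]$. For each $i\ge1$, add to $\Delta_d(iP)$ the matrix $\varepsilon_i(\eta/2)be^T$ with $\varepsilon_i=\pm1$. The new perturbation has norm at most $\eta$. The added term contributes $\varepsilon_i(\eta/2)y_ib$ to $x(t_{iP}^+)$, where $y_i:=e^Tx(t_{(i-1)P+k})$ and $y_1=\kappa$. By linearity and periodicity,
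$$y_{i+1}=\varepsilon_i(\eta\kappa/2)y_i+y_i',$$
where $y_i$ and $y_i'$ only depend on $\varepsilon_1,\ldots,\varepsilon_{i-1}$. The signs can thus be chosen successively so that $|y_{i+1}|\ge(\eta\kappa/2)|y_i|$. The solution is then unbounded, a contradiction.
\end{proof}

Let $\K$ be the set of \emph{chains}
$$K=R_{\sigma^N}\Theta_NR_{\sigma^{N-1}}\cdots R_{\sigma^2}\Theta_2R_{\sigma^1},\qquad N\ge1,$$
where each $\Theta_j$ is either $\Gamma_{\sigma^j}+\Delta^j$ or $\Delta^j$, with $\|\Delta^j\|\le\eta/2$. This set is invariant under conjugation by shifts. It contains $K\Delta K'$ whenever $K,K'\in\K$ and $\|\Delta\|\le\eta/2$.

If all the $\Theta_j$ are of the first kind, Lemmas \ref{lem:embed} and \ref{lem:point} show that
\begin{equation}\label{eq:entry}
|\langle y',Ky\rangle|\le(2/\eta)\|y'\|_1\|y\|_1
\end{equation}
for all finitely supported signals $y,y'$ in the discrete channel. Since $\Delta=\frac12(\Gamma_\sigma+\Delta)-\frac12(\Gamma_\sigma-\Delta)$, this bound holds for every chain.

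Let $\A_v$ be the set of signals that are bounded by one and supported in at most $v$ cells. It is invariant under shifts. The next result says that the location of these cells is immaterial. It is here that arbitrarily long dwell-times are needed.

\begin{lemma}[Packing]\label{lem:pack}
There is a constant $C$, independent of $v$, such that every $f\in\A_v$ supported in a single channel has representations
$$f=C\Delta Qy\qquad\textnormal{and}\qquad f=C(Q'\Delta')^*y',$$
where $Q,Q'\in\K$, $\|\Delta\|,\|\Delta'\|\le\eta/2$, and $y,y'$ are bounded by one and supported in the indices $1,\ldots,2v$.
\end{lemma}
\begin{proof}
It suffices to find signals and multipliers bounded by a constant, and then to rescale them. Observe that if $|z|\ge c>0$ on the support of $f$, then $f=\Delta z$ with $\Delta=fz^T/|z|^2$ on this support and $\|\Delta\|\le1/c$. Fix a unit vector $e$.

Let $f$ be in the continuous channel. Its support is covered by at most $2v$ grid cells. Take their left endpoints as the impulse times $t_1,t_2,\ldots$ and complete the sequence admissibly. At these impulses, apply to the delay-free system the input $y(k)=e-Jx(t_k)$. Then $x(t_k^+)=e$ and $|x(t_k)|\le M$, so that $y$ is bounded by a constant. Moreover, $|x|\ge\exp(-\sup_\tau\|A(\tau)\|)$ on each of the cells. Hence $f=\Delta R_\sigma y$.

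Let $f$ be supported in the indices $k_1<k_2<\cdots$, and take $t_k=k$ for all $k$. On $(k_j-1,k_j]$, apply the continuous input $\tilde f(t)=\Phi(t,k_j)(e-\tilde x_j)$. Here $\Phi$ is the transition matrix of the flow on this interval, and $\tilde x_j$ is the value that $x(k_j)$ would have without input on it. Then $x(k_j)=e$ for all $j$, and the vectors $\tilde x_j$ are uniformly bounded by Assumption \ref{as:nom}. Hence $f=\Delta R_\sigma\tilde f$, and the first case applies to a constant multiple of $\tilde f$.

The adjoint $R_\sigma^*$ maps $g$ to $(\xi(\cdot),(\xi(t_k^+))_k)$, where $-\dot\xi=A(\tau)^T\xi+g_c$, $\xi(t_k)=J^T\xi(t_k^+)+g_d(k)$ and $\xi$ vanishes in the distant future. The second representation is obtained by the same constructions in reversed time. In the first case, place the impulses at the right endpoints and impose $\xi(t_k)=e$. In the second case, act on $(k_j,k_j+1]$ and impose $\xi(k_j^+)=e$.
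\end{proof}

\subsection{Construction of the exponent}

For positive integers $u$ and $v$, define
$$\beta(u,v):=\sup\{|\langle g,Kf\rangle|:\ K\in\K,\ g\in\A_u,\ f\in\A_v\}.$$
This function is positive and nondecreasing in each variable. It is finite by Lemma \ref{lem:pack} and \eqref{eq:entry}.

\begin{lemma}\label{lem:super}
There is $C_1$ such that, for all positive integers $m,u,v,w$,
$$\beta(mu,mv)\ge m\beta(u,v)\qquad\textnormal{and}\qquad\beta(u,v)\beta(v,w)\le C_1v\,\beta(u,w).$$
\end{lemma}
\begin{proof}
Let $K\in\K$, $g\in\A_u$ and $f\in\A_v$. Apply Lemma \ref{lem:glue} to $m$ copies of each stage of $K$, with $\varphi$ the identity. This gives chains $K_\nu$ such that $S_s^{-1}K_\nu S_s\to K$ strongly in $X_2$ for $1\le s\le m$. Hence $\langle\sum_sS_sg,K_\nu\sum_sS_sf\rangle\to m\langle g,Kf\rangle$. The two sums belong to $\A_{mu}$ and $\A_{mv}$ for large $\nu$, which proves the first inequality.

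Let also $K'\in\K$, $g'\in\A_v$ and $f'\in\A_w$. At the price of a factor four, we may assume that each of $f$ and $g'$ is supported in a single channel. Lemma \ref{lem:pack} gives
$$\langle g,Kf\rangle\langle g',K'f'\rangle=C^2\langle g,K_1y\rangle\langle y',K_2f'\rangle,$$
where $K_1,K_2\in\K$ and $y,y'$ are bounded by one and supported in the indices $1,\ldots,2v$. The rank-one operator $z\mapsto y\langle y',z\rangle$ is the sum of its diagonals. More precisely, it equals $\sum_{|i|<2v}\Delta^iS_{0,i}$, where $\Delta_c^i=0$ and $\Delta_d^i(k)=y(k)y'(k-i)^T$. Therefore,
$$\langle g,K_1y\rangle\langle y',K_2f'\rangle=\sum_{|i|<2v}\big\langle g,\ K_1\Delta^i(S_{0,i}K_2S_{0,i}^{-1})\,S_{0,i}f'\big\rangle.$$
Since $\|\Delta^i\|\le1$, each of these fewer than $4v$ terms is at most $(2/\eta)\beta(u,w)$ in absolute value.
\end{proof}

\begin{proposition}\label{prop:theta}
There is $\theta\in[0,1]$ such that $\beta(u,v)\le C_1u^{1-\theta}v^\theta$ whenever $u$ and $v$ are powers of two.
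\end{proposition}
\begin{proof}
Let $b(u,v):=\beta(u,v)/(C_1v)$. Lemma \ref{lem:super} reads $b(mu,mv)\ge b(u,v)$ and $b(u,v)b(v,w)\le b(u,w)$. In particular, $b(v,v)\le1$. The monotone limits
$$B(i):=\lim_{j\to\infty}\log_2b(2^{i+j},2^j)\in(-\infty,\infty],\qquad i\in\mathbb{Z},$$
satisfy $B(i)+B(i')\le B(i+i')$ and $B(0)\le0$, so they are finite. For $i,i'>0$, we get $i'B(i)+iB(-i')\le0$. It follows that $\alpha:=\sup_{i>0}B(i)/i$ is finite and that $B(i)\le\alpha i$ for all $i\in\mathbb{Z}$. This gives $\beta(u,v)\le C_1u^\alpha v^{1-\alpha}$ for powers of two. Since $\beta\ge\beta(1,1)>0$, both exponents are nonnegative. Take $\theta=1-\alpha$.
\end{proof}

\subsection{Minimum dwell-time stability condition}

\begin{theorem}[Converse small-gain theorem]\label{th:main}
Let Assumption \ref{as:nom} hold. Under the minimum dwell-time constraint, the following statements are equivalent:
\begin{enumerate}[(a)]
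\item The system \eqref{eq:syst} is robustly delay-independently stable.
\item The interval $\I$ is nonempty.
\item For some $p\in[1,\infty)$, the scaled small-gain condition of Theorem \ref{th:perf}(b) holds.
\item For some $p\in[1,\infty)$, the $L_p/\ell_p$-gain of $f\mapsto z$ with $\Delta=0$ is bounded uniformly in the delays and in the admissible sequences.
\end{enumerate}
In this case, there is $\eta>0$ such that all the free solutions with $\|\Delta\|\le\eta$ tend to zero.
\end{theorem}
\begin{proof}
The statements (b), (c) and (d) are equivalent by Theorem \ref{th:perf}.

Assume (b) and let $\gamma_N(p)<1$. For $\|\Delta\|\le\eta$, the operator $(R_\sigma(\Gamma_\sigma+\Delta)D)^N$ differs from $(H_\sigma D)^N$ by $O(\eta)$ in norm, uniformly in $\sigma$ and in the delays. For small $\eta$, the series \eqref{eq:series} thus converges geometrically in $X_p$, and \eqref{eq:smooth} gives $\|z\|_{p,*}\le C\|f\|_p$. After $t_0$, a free solution coincides with the response to a bounded and compactly supported input that carries its initial data. It is therefore bounded and tends to zero. This proves (a) and the last assertion.

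Assume (a). Choose $\varepsilon>0$ such that $\varepsilon\|\Gamma_\sigma\|\le\eta/2$ for all $\sigma$, and let $F=H_{\sigma^N}\cdots H_{\sigma^1}$. Then $(1+\varepsilon)^{N-1}F=K\Gamma_{\sigma^1}$ for some $K\in\K$. Let $g\in\A_u$ and $f\in\A_v$, where $u$ and $v$ are powers of two. Proposition \ref{prop:theta} and the boundedness of $H_\sigma$ on $X_1$ and $X_\infty$ give
$$|\langle g,Ff\rangle|\le C(1+\varepsilon)^{-N}u^{1-\theta}v^\theta\qquad\textnormal{and}\qquad|\langle g,Ff\rangle|\le C_0^N\min(u,v).$$
Choose $\delta\in(0,1)$ so small that $r:=(1+\varepsilon)^{-(1-\delta)}C_0^\delta<1$, and define $p\in(1,\infty)$ by $1/p=(1-\delta)\theta+\delta/2$. The geometric mean of the two bounds, with the weights $1-\delta$ and $\delta$, is
\begin{equation}\label{eq:restricted}
|\langle g,Ff\rangle|\le Cr^Nu^{1/p'}v^{1/p}\min(u/v,v/u)^{\delta/2}.
\end{equation}

Now let $\|f\|_{p,*}<\infty$. Sort the grid cells by decreasing supremum of $|f|$, and group those of ranks $2^i,\ldots,2^{i+1}-1$. This gives $f=\sum_{i\ge0}a_if_i$ with $f_i\in\A_{2^i}$ and $\sum_i2^ia_i^p\le2\|f\|_{p,*}^p$. Decompose $g=\sum_jb_jg_j$ in the same way, with the exponent $p'$. By \eqref{eq:restricted} and Young's inequality,
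$$|\langle g,Ff\rangle|\le Cr^N\sum_{i,j}(2^{j/p'}b_j)(2^{i/p}a_i)2^{-\delta|i-j|/2}\le Cr^N\|g\|_{p',*}\|f\|_{p,*}.$$
Adding one stage at each end of the cascade and using \eqref{eq:smooth}, we obtain $\gamma_{N+2}(p)\le Cr^N$. Hence $\rho_p\le r<1$, which proves (b).
\end{proof}

The exponent only matters when both delays are present:

\begin{proposition}\label{prop:one}
If $G_d=0$ or $G_c\equiv0$, then $\rho_p$ does not depend on $p\in[1,\infty)$.
\end{proposition}
\begin{proof}
Only one channel is passed from one stage to the next. In this channel, the kernel of a cascade $F$ of length $N$ is bounded by an $N$-fold convolution of decaying exponentials, hence by $C^Ne^{-\lambda d/2}$ at the distance $d$. Cut the channel into consecutive blocks of $N^2$ grid cells, and let $f_i,g_i$ be the restrictions of $f,g$ to the block $i$. We have $|\langle g_j,Ff_i\rangle|\le N^2\gamma_N(p)\|g_j\|_\infty\|f_i\|_\infty$. Use this bound for $|i-j|\le1$ and the kernel bound for the other pairs. H\"older's inequality and \eqref{eq:smooth} give, for every $q\in[1,\infty)$,
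$$\gamma_{N+2}(q)\le CN^2\gamma_N(p)+C^Ne^{-\lambda N^2/2}.$$
Hence $\rho_q\le\rho_p$, and the roles of $p$ and $q$ can be exchanged.
\end{proof}

\section{Positive systems and interconnections}\label{sec:pos}

\subsection{Positive systems}

We call the system \emph{positive} if $A(\tau)$ is Metzler and $G_c(\tau)$, $J$ and $G_d$ are nonnegative. Time-varying perturbations are then superfluous.

\begin{corollary}\label{cor:pos}
Let the system be positive and satisfy Assumption \ref{as:nom}. Under the minimum dwell-time constraint, the following statements are equivalent:
\begin{enumerate}[(a)]
\item For some $\eta>0$, the system with the constant perturbation $\Delta_c=\Delta_d=\eta\mathds{1}\mathds{1}^T$ has bounded free solutions for all delays and all admissible sequences.
\item The interval $\I$ is nonempty.
\end{enumerate}
Assume further that all the entries of $G_c(\tau)$ and $G_d$ are positive, and let $\rho_*:=\inf_p\rho_p$. Consider the system with the matrices $\kappa G_c$ and $\kappa G_d$, $\kappa>0$, and $\Delta=0$. If $\kappa\rho_*<1$, all its free solutions tend to zero for all delays. If $\kappa\rho_*>1$, it has an unbounded free solution for some delays and some admissible sequence.
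\end{corollary}
\begin{proof}
The operator $R_\sigma$ is positive. By \eqref{eq:series}, a free solution with $\|\Delta\|\le\eta$ is dominated componentwise, in absolute value, by a free solution of the system in (a). Hence (a) is equivalent to robust delay-independent stability, and Theorem \ref{th:main} applies. Multiplying the delayed terms by $\kappa$ multiplies $\rho_p$ by $\kappa$, which settles the case $\kappa\rho_*<1$. If $\kappa\rho_*>1$, take $\kappa'\in(1/\rho_*,\kappa)$. Then (a) fails for $(\kappa'G_c,\kappa'G_d)$, and these matrices increased by $\eta\mathds{1}\mathds{1}^T$ are dominated by $(\kappa G_c,\kappa G_d)$ for small $\eta$.
\end{proof}

\begin{remark}[Interval observers]
Under a minimum dwell-time constraint, the errors of the interval observers of \cite{Briat:Imp} obey positive systems of the form \eqref{eq:syst}. Take continuous observer gains for which Assumption \ref{as:nom} holds. The error dynamics is then robustly delay-independently stable if and only if, for some $p$, it has a delay-independent $L_p/\ell_p$-gain with respect to inputs acting on all the state equations. The examples below show that this exponent need not be $p=1$.
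\end{remark}

\subsection{Weak interconnections}

\begin{corollary}\label{cor:inter}
Consider finitely many systems \eqref{eq:syst} that satisfy Assumption \ref{as:nom} and share their impulse times and their delays, under a minimum dwell-time constraint. Their block-diagonal union is robustly delay-independently stable if and only if their intervals have a common point. For two or more systems, this holds if and only if it holds for every pair of them.
\end{corollary}
\begin{proof}
The number $\rho_p$ of the union is the largest of those of the systems, so its interval is the intersection of theirs. Finitely many intervals have a common point as soon as they intersect pairwise.
\end{proof}

The perturbations of the union include couplings between its blocks. The interval $\I$ is thus exactly the information needed to know which systems can be weakly interconnected.

\subsection{Examples}

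Consider the positive system
\begin{equation}\label{eq:ex}
\begin{array}{rclcrcl}
\dot x_1(t)&=&-a_1x_1(t),&&x_1(t_k^+)&=&\kappa x_2(t_{k-h_d}),\\
\dot x_2(t)&=&-a_2x_2(t)+x_1(t-h_c),&&x_2(t_k^+)&=&0,
\end{array}
\end{equation}
with $\bar T=1$ and $\kappa>0$. Given an integer $m\ge2$, we call it a \emph{hold loop} if $(a_1,a_2)=(1/m,1)$ and an \emph{accumulator loop} if $(a_1,a_2)=(1,1/m)$. The first can copy one sample into $m$ samples, and the second can add $m$ samples into one.

\begin{proposition}\label{prop:ex}
For all $p\in[1,\infty)$, the hold loop satisfies $\kappa m^{1/p}/5\le\rho_p^2\le\kappa m^{1/p}$, and the accumulator loop satisfies $\kappa m^{1/p'}/5\le\rho_p^2\le\kappa m^{1/p'}$.
\end{proposition}
\begin{proof}
The operator $H_\sigma$ only reads the first component of $w_c$ and the second component of $w_d$. It maps each of them to the position of the other, through $W_\sigma$ and $\kappa U_\sigma$ respectively, where
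$$(U_\sigma y)(t)=e^{-a_1(t-t_k)}y(k),\ \ t\in(t_k,t_{k+1}],\qquad(W_\sigma u)(k)=\int_{t_{k-1}}^{t_k}e^{-a_2(t_k-s)}u(s)\,ds.$$
Hence $\rho_p^2/\kappa$ is the joint spectral radius of the operators $W_{\sigma'}U_\sigma$ on $\ell_p$. The upper bounds follow from $\|U_\sigma\|\le a_1^{-1/p}$ and $\|W_{\sigma'}\|\le a_2^{-1/p'}$.

For the lower bounds, note that $e^{-1}(1-e^{-1})>1/5$. For the hold loop, take $t_k=mk$ and $t_k'=k$. Then $W_{\sigma'}U_\sigma$ copies each entry of its input into $m$ entries, with weights at least $1/5$, and distinct entries go to disjoint sets. For the accumulator loop, take $t_k=k$ and $t_k'=mk$. Then each entry of the output of $(W_{\sigma'}U_\sigma)^N$ is a sum of $m^N$ distinct entries of the input, with weights at least $5^{-N}$.
\end{proof}

\subsubsection{Example 1. Conservatism of the $L_1/\ell_1$ approach}

The hold loop is robustly delay-independently stable for every $\kappa<1$, whereas $1\in\I$ requires $\kappa<5/m$. By Theorem \ref{th:perf}, any condition that certifies a delay-independent $L_1/\ell_1$-gain for $f\mapsto z$ underestimates the admissible range of $\kappa$ by a factor of at least $m/5$. This factor is unbounded among systems of order two.

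\subsubsection{Example 2. No fixed exponent suffices}

Let $0<\theta_0<\theta_1<1$. Take the union of the hold loop with $\kappa=m^{-\theta_1}$ and of the accumulator loop with $\kappa=m^{-(1-\theta_0)}$. With $\varepsilon=\log5/\log m$, Proposition \ref{prop:ex} gives
$$(\theta_0,\theta_1)\subset\{1/p:\ p\in\I\}\subset(\theta_0-\varepsilon,\theta_1+\varepsilon).$$
Every nonempty open interval of exponents therefore contains the whole set $\I$ of some robustly delay-independently stable positive system of order four.

\subsubsection{Example 3. Destabilization by an arbitrarily weak coupling}

Take both loops with $\kappa=m^{-1/3}$ and $m>5^6$. Each of them is robustly delay-independently stable, and remains so when $\kappa$ is multiplied by any positive factor less than $m^{1/3}$. For every $p$, however, one of them satisfies $\rho_p^2\ge m^{1/6}/5>1$. By Corollary \ref{cor:pos}, for every $\eta>0$, their union with $\Delta_c=\Delta_d=\eta\mathds{1}\mathds{1}^T$ has an unbounded solution for some constant delays and some admissible sequence.

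The instability can be understood as an alternation of two long phases. One loop trades amplitude for a larger number of samples, and the other one converts the samples back into amplitude. The weak coupling is only used when the phase changes, so its cost does not grow with the length of the phases. The example also shows that robustness cannot be dropped from Theorem \ref{th:main}, since the uncoupled union is stable for all delays and has $\I=\emptyset$.

\section{Conclusion and future works}

Under a minimum dwell-time constraint, and for an exponentially stable delay-free part, the scaled small-gain approach has been shown to be exact for the robust delay-independent stability of linear impulsive systems with a flow delay and a jump delay. The scalings are shift-invariant norms and the exponent is a decision variable. The admissible exponents form an interval that governs both delay-independent performance and weak interconnections.

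Two questions are not settled here. Under a range dwell-time constraint, Corollary \ref{cor:range} holds and the condition $\I\ne\emptyset$ is still sufficient for stability, with the same proof. Its necessity remains open, because Lemma \ref{lem:pack} uses arbitrarily long dwell-times. Moreover, the scalings are obtained from a compactness argument, and no finite test is claimed. Finitely parametrized families of norms that approach $\rho_p$ would turn Theorem \ref{th:main} into a design tool for interval observers.

\end{document}
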